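# Universal Portfolio Shrinkage from a Rank-One Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof that ensembles of Ridge portfolios solve the optimal shrinkage problem of (Kelly et al., 2024). The hard part of their result concerns positive ensembles and rests on Löwner's theorem. We prove it directly: a rank-one update of a diagonal matrix produces two positive semi-definite matrices, and diagonalizing them together yields the Ridge penalties and their positive weights. The argument requires no smoothness, measure theory, or complex analysis. It also delivers an explicit normalizing constant and an error bound. A separate short argument proves two-fund separation and corrects a sign.

## 1 Introduction

A spectral shrinkage rule builds a portfolio by applying a function $f$ to the eigenvalues of a sample second-moment matrix. (Kelly et al., 2024), henceforth KMPT, choose $f$ to maximize leave-one-out utility. Their main result solves this problem with combinations of Ridge portfolios. Unrestricted combinations give the universal portfolio shrinkage approximator (UPSA), which competes with every continuous $f$. Positive, normalized combinations give its constrained version (CUPSA), which competes with every normalized matrix monotone $f$. The formula for the weights is their Theorem 1, and its universality is their Lemma 5 and Corollary 2.[^1] We prove all three statements, which together form our Theorem 1.

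The formula for the weights is least squares. The real question is *why a matrix monotone rule should be a positive combination of Ridge rules*. KMPT answer it by quoting the integral representation of (Löwner, 1934) and discretizing the integral. A complete proof along their route therefore includes a proof of Löwner's theorem.

We replace both steps with a finite calculation. Put finitely many eigenvalues on the diagonal of a matrix $A$, and let $B=A+\mathbf 1\mathbf 1'$, where $\mathbf 1$ is the vector of ones. Then

$$
\underbrace{Bf(B)-Af(A)}_{M}\;+\;\underbrace{\big(f(A)-f(B)\big)}_{K}\,B\;=\;f(A)\mathbf 1\mathbf 1'. \tag{1}
$$

For a nonnegative, matrix decreasing $f$, both $K$ and $M$ are positive semi-definite. Once they are diagonalized together, (1) displays $f$ as a positive combination of Ridge rules, exactly, at the chosen eigenvalues. Scalar monotonicity controls the error in between. The only substantial tool is the spectral theorem for symmetric matrices. The unconstrained approximation also uses Weierstrass's polynomial approximation theorem.

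We also treat KMPT's other theorem, on two-fund separation. Their repeated Sherman–Morrison expansions reduce to two scalar equations, whose solution shows that one sign in their statement must be reversed.

[^1]: Statement numbers and comments refer to the version dated March 19, 2024, and need not apply to later revisions.

## 2 Literature Review

The proof draws on three bodies of work.

**Ridge ensembles:** (Didisheim et al., 2022) interpret ensembles of Ridge regressions as non-linear shrinkage, and KMPT develop the idea for portfolios. (Ruelloux et al., 2025) stabilize the resulting weights, taking the integral representation as given. Our parametrization of a Ridge rule is the linear shrinkage of (Ledoit and Wolf, 2004). The regression view of portfolio choice is due to (Britten-Jones, 1999), and the leave-one-out identity is classical (Allen, 1974).

**Proofs of Löwner's theorem:** The known proofs are collected in (Simon, 2019). They use, among other tools, rational interpolation with a detailed analysis of divided differences (Löwner, 1934), spectral theory in Hilbert space (Korányi, 1956), interpolation spaces (Sparr, 1980; Ameur, 2003), or extreme points (Hansen and Pedersen, 1982).

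The natural benchmark on the half-line is the streamlined proof of (Hansen, 2013), reviewed in (Healey, 2025). It begins with a block-matrix argument. It then needs smoothing, formulas for the first and second derivatives of matrix functions, the Bendat–Sherman theorem, a classification of extreme points, and the Krein–Milman theorem. We keep one block-matrix argument and replace all the later steps with (1). That argument, our Lemma 1, proves a known fact (see Corollary 4.2 in (Hansen, 2013)) by the dilation method of (Hansen, 1980).

**Interpolation with two matrices:** Testing monotonicity on rank-one updates goes back to Löwner; see (Heinävaara, 2019) for a modern treatment. Our $K$ and $M$ are relatives of the two Pick matrices in Stieltjes interpolation (Krein and Nudelman, 1977), and of the Löwner and shifted Löwner matrices in (Mayo and Antoulas, 2007). Our contribution is the proof of Lemma 2, which reads the positive weights off (1) without forming divided differences. We are not aware of an earlier appearance of this argument.

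## 3 The Shrinkage Problem

Let $F_1,\dots,F_T\in\mathbb R^N$ be excess returns, not all zero, and let $\bar E$ denote the average over $t$. The full-sample and leave-one-out (LOO) moments are

$$
m=\bar E[F],\qquad S=\bar E[FF'],\qquad m_t=m-\tfrac1T F_t,\qquad S_t=S-\tfrac1T F_tF_t'.
$$

A function $f$ acts on a symmetric matrix through its eigenvalues. It defines a portfolio, an in-sample return, and a LOO return:

$$
\bar\pi(f)=f(S)m,\qquad R_t(f)=F_t'\bar\pi(f),\qquad R_{T,t}(f)=F_t'f(S_t)m_t .
$$

The objective is the LOO quadratic utility

$$
\mathcal U(f)=\bar E\big[R_{T,t}(f)-\tfrac12R_{T,t}(f)^2\big]=\tfrac12-\tfrac12\bar E\big[(1-R_{T,t}(f))^2\big]. \tag{2}
$$

The range of $S_t$ is the span of $\{F_\tau:\tau\ne t\}$, so it contains $m_t$. Likewise, the range of $S$ contains $m$. Hence $f(0)$ never matters, even when $N>T$. The objective is a quadratic polynomial in the values of $f$ on the finite set

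$$
\Lambda=\{\text{positive eigenvalues of }S_1,\dots,S_T\}.
$$

**Definition 1 (Ridge Ensembles)** *Let $a=\operatorname{tr}(S)/N$, $f_z(\lambda)=1/(\lambda+z)$, and $c_z=(a+z)/a$. For a grid $Z=(z_i)_{i=1}^L$ of distinct nonnegative penalties, put $f_{Z,W}=\sum_i w_if_{z_i}$ and*

$$
\mathcal F(Z)=\{f_{Z,W}:W\in\mathbb R^L\},\qquad \mathcal F_C(Z)=\{f_{Z,W}:W\in\mathcal S^L_+\},
$$

*where $\mathcal S^L_+=\{W\in\mathbb R_+^L:\sum_i w_i/c_{z_i}=1\}$.*

It is convenient to measure a penalty by its intensity $\theta(z)=z/(a+z)$. Define

$$
r_\theta(\lambda)=\frac{1}{(1-\theta)\lambda+\theta a},\qquad 0\le\theta\le1 . \tag{3}
$$

Since $c_zf_z=r_{\theta(z)}$, the set $\mathcal F_C(Z)$ is the convex hull of the functions $r_{\theta(z_i)}$. The constant $r_1$ corresponds to an infinite penalty. Every $r_\theta$ satisfies $r_\theta(a)=1/a$. The *mesh* of a grid is

$$
\delta(Z)=\max_{0\le\theta\le1}\ \min_i|\theta-\theta(z_i)|>0 .
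$$

It tends to zero exactly when the grid becomes large and dense in $[0,\infty)$.

**Definition 2 (Monotone Shrinkage)** *Write $A\preceq B$ if $B-A$ is positive semi-definite, and $A\prec B$ if it is positive definite. A function $f:(0,\infty)\to\mathbb R$ is matrix decreasing if $0\prec A\preceq B$ implies $f(B)\preceq f(A)$ for real symmetric matrices of every size. Let $\mathcal M$ be the set of nonnegative, matrix decreasing functions that are not identically zero.*

KMPT consider matrix decreasing functions with $\lambda f(\lambda)$ bounded. Such a function decreases to zero at infinity and is therefore nonnegative. Thus $\mathcal M$ contains their class, apart from the zero function, which cannot be normalized.

## 4 Universality of Ridge Ensembles

We start with the fact that makes the matrix $M$ in (1) positive semi-definite. All proofs are in Appendix A.

**Lemma 1** *If $f\in\mathcal M$ and $0\prec A\preceq B$, then $Af(A)\preceq Bf(B)$.*

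For a single Ridge rule $f_z$, the matrices in (1) satisfy $M=zK$. This suggests looking for the penalties of a general rule among the generalized eigenvalues of the pair $(M,K)$. The next lemma is obtained in just this way.

**Lemma 2 (Exact Ridge Interpolation)** *Let $f\in\mathcal M$ and $\lambda_1,\dots,\lambda_n>0$. There are $k\le n$ intensities $\theta_j\in[0,1]$ and weights $p_j\ge0$ such that*

$$
f(\lambda_i)=\sum_{j=1}^k p_j\,r_{\theta_j}(\lambda_i),\qquad i=1,\dots,n .
$$

In any given sample, an investor who uses a monotone rule therefore holds a long-only combination of finitely many Ridge portfolios, possibly including the infinite-penalty portfolio $m/a$. Rounding the penalties to a grid leads to the main theorem.

**Theorem 1 (UPSA, CUPSA, and Universality)**

*(i) Let $X_t=(R_{T,t}(f_{z_i}))_{i=1}^L$, $\bar\mu=\bar E[X]$, and $\bar\Sigma=\bar E[XX']$. The objective $\mathcal U$ is maximized over $\mathcal F(Z)$ and $\mathcal F_C(Z)$, respectively, by $f_{UPSA}=f_{Z,W_{UPSA}}$ and $f_{CUPSA}=f_{Z,W_{CUPSA}}$, where*

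$$
W_{UPSA}=\bar\Sigma^{-1}\bar\mu,\qquad W_{CUPSA}\in\arg\max_{W\in\mathcal S_+^L}\big(W'\bar\mu-\tfrac12W'\bar\Sigma W\big). \tag{4}
$$

*The pseudo-inverse is used if $\bar\Sigma$ is singular. For $z>0$, the LOO returns are*

$$
R_{T,t}(f_z)=\frac{R_t(f_z)-\psi_t(z)}{1-\psi_t(z)},\qquad \psi_t(z)=\tfrac1TF_t'(S+zI)^{-1}F_t . \tag{5}
$$

*(ii) Let $f$ be continuous on a compact interval, and let $\varepsilon>0$. Whenever $\delta(Z)$ is small enough, some member of $\mathcal F(Z)$ is uniformly within $\varepsilon$ of $f$ on that interval.*

*(iii) Let $f\in\mathcal M$. Then $f(a)>0$. Put $\kappa_*(f)=1/(af(a))$. For every grid $Z$ and all $0<\lambda_-\le a\le\lambda_+$, some $\tilde f\in\mathcal F_C(Z)$ satisfies*

$$
\sup_{[\lambda_-,\lambda_+]}\big|\kappa_*(f)f-\tilde f\big|\;\le\;\frac{\lambda_+}{\lambda_-^2}\,\delta(Z). \tag{6}
$$

*No other multiple of $f$ can be approximated by constrained ensembles uniformly on compact subsets of $(0,\infty)$.*

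*(iv) If $L\ge|\Lambda|$, then $\mathcal U(f_{UPSA})\ge\mathcal U(f)$ for every function $f$. Moreover, there is a constant $\Gamma$, depending only on the sample, such that for every grid,*

$$
\mathcal U(f_{CUPSA})\;\ge\;\sup\{\mathcal U(f):f\in\mathcal M,\ \kappa_*(f)=1\}-\Gamma\,\delta(Z). \tag{7}
$$

Part (i) contains KMPT's Theorem 1, parts (ii) and (iii) their Lemma 5, and part (iv) their Corollary 2. The normalization $\kappa_*(f)=1$ now has a plain meaning: it says that $f(a)=1/a$, so an eigenvalue of average size is left unshrunk.

**Remark 1 (Löwner's Representation)** The representation that KMPT quote follows from our argument. By (6), $\kappa_*(f)f$ is a pointwise limit of mixtures $\int r_\theta\,dP_n(\theta)$, where the $P_n$ are probability measures on $[0,1]$. Passing to a weakly convergent subsequence gives $f=af(a)\int r_\theta\,dP(\theta)$ for every $f\in\mathcal M$. We never use this fact.

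### 4.1 Two-Fund Separation

To study high complexity, KMPT replace each $\psi_t(z_i)$ in (5) by its random-matrix limit $\psi_i$, which does not depend on $t$. Their Theorem 5 describes the weights after this substitution.[^2] The result is algebraic, so we allow arbitrary constants $\psi_i<1$.

Let $z_1=0$, so that $\bar\pi(f_0)=S^+m$ is the Markowitz portfolio, with $S^+$ the pseudo-inverse. Define

$$
R_t=(R_t(f_{z_i}))_{i=1}^L,\qquad \Sigma_{IS}=\bar E[RR'],\qquad D=\operatorname{diag}\Big(\frac1{1-\psi_i}\Big),\qquad e=(1,0,\dots,0)'.
$$

As in KMPT's statement, $\Sigma_{IS}$ is taken to be invertible.

**Theorem 2 (Two Funds, with Explicit Coefficients)** *Use $X_t=D(R_t-\psi)$ in (4). Put $\rho=m'S^+m$, $q=\psi'\Sigma_{IS}^{-1}\psi$, and $\Delta=(1-\psi_1)^2+(1-\rho)q$. Then $\rho\le1$, $\Delta>0$, and*

$$
W_{UPSA}=\alpha\,e+\beta\,D^{-1}\Sigma_{IS}^{-1}\psi,\qquad \alpha=\frac{(1-\psi_1)^2}{\Delta},\qquad \beta=-\frac{1-\rho}{\Delta}. \tag{8}
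$$

*Consequently, $\bar\pi(f_{UPSA})=\alpha\bar\pi(f_0)+\beta\bar\pi^\psi$, where $\bar\pi^\psi=\sum_i(D^{-1}\Sigma_{IS}^{-1}\psi)_i\,\bar\pi(f_{z_i})$.*

KMPT state that both coefficients are positive. Unless $\psi$ is proportional to $\Sigma_{IS}e$, however, the two vectors in (8) are linearly independent. The coefficients are then unique, and $\beta\le0$. The correction fund is held short whenever $\rho<1$, and reversing the sign in its definition restores their statement in that case.

[^2]: The substitution is made in their Lemma 7. Like KMPT, we do not estimate its effect on the finite-sample weights. Theorem 1 does not use it.

## 5 Conclusions

The universality of Ridge ensembles is a finite-dimensional fact. LOO utility depends on finitely many eigenvalues, and one rank-one update expresses any monotone rule at those eigenvalues as a positive combination of Ridge rules. This proves the main result of KMPT without Löwner's theorem. It also removes their growth condition for nonnegative rules, identifies the normalizing constant, and bounds the utility lost to a finite grid.

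## A Proofs

**Proof of Lemma 1.** Fix $0<s<1$ and put $C=sB^{-1/2}A^{1/2}$. Since $A\preceq B$, we have $CC'\preceq I$. Let $Q=(I-CC')^{1/2}$, so that the block row $V=(C\ \ Q)$ satisfies $VV'=I$. By convexity of the squared norm,

$$
\|B^{1/2}(Cx+Qy)\|^2=\|sA^{1/2}x+B^{1/2}Qy\|^2\le s\,x'Ax+\frac{y'QBQy}{1-s}.
$$

Hence $V'BV\prec Y:=\operatorname{diag}(A,\omega I)$ for a large scalar $\omega$. For small $\eta>0$, it follows that

$$
0\prec X:=V'BV+\eta(I-V'V)\preceq Y .
$$

Since $XV'=V'B$, the matrix $V'$ sends eigenvectors of $B$ to eigenvectors of $X$ with the same eigenvalues. Thus $f(X)V'=V'f(B)$. Monotonicity and $f(\omega)\ge0$ give

$$
f(B)=Vf(X)V'\succeq Vf(Y)V'=Cf(A)C'+f(\omega)Q^2\succeq Cf(A)C'.
$$

Multiplying on both sides by $B^{1/2}$ yields $Bf(B)\succeq s^2Af(A)$. Let $s\uparrow1$. □

**Proof of Lemma 2.** Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $B=A+\mathbf 1\mathbf 1'$, and $\varphi=f(A)\mathbf 1$. The matrix $K=f(A)-f(B)$ is positive semi-definite by assumption, and so is $M=Bf(B)-Af(A)$ by Lemma 1. Diagonalize $K$ and $M/a$ together (Lemma 3 below):

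$$
K=\sum_{j=1}^k(1-\theta_j)\,u_ju_j',\qquad M=\sum_{j=1}^k a\theta_j\,u_ju_j',
$$

where the $u_j$ are linearly independent and $\theta_j\in[0,1]$. Put $B_j=(1-\theta_j)B+\theta_jaI\succ0$. The identity $M+KB=f(A)(B-A)$ becomes

$$
\sum_j u_j\,(B_ju_j)'=\varphi\mathbf 1'.
$$

Thus $\varphi=\sum_j\gamma_ju_j$ for some real numbers $\gamma_j$, and linear independence gives $B_ju_j=\gamma_j\mathbf 1$.

Now let $y_j=r_{\theta_j}(A)\mathbf 1$, a vector with positive entries. Since $B_j=r_{\theta_j}(A)^{-1}+(1-\theta_j)\mathbf 1\mathbf 1'$, we have

$$
B_jy_j=d_j\mathbf 1,\qquad d_j=1+(1-\theta_j)\mathbf 1'y_j>0 .
$$

Therefore $u_j=(\gamma_j/d_j)y_j$, and

$$
\varphi=\sum_j\frac{\gamma_j^2}{d_j}\,y_j .
$$

Read coordinate by coordinate, this is the claim with $p_j=\gamma_j^2/d_j\ge0$. □

**Proof of Theorem 1.**

*Part (i).* LOO returns are linear in $f$, so

$$
\mathcal U(f_{Z,W})=W'\bar\mu-\tfrac12W'\bar\Sigma W=\tfrac12-\tfrac12\bar E[(1-W'X_t)^2].
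$$

The unconstrained problem is the least-squares regression of $1$ on $X_t$, with normal equations $\bar\Sigma W=\bar\mu$. The constrained maximum exists because $\mathcal S_+^L$ is compact. This proves (4).

For (5), let $\pi_t=(S_t+zI)^{-1}m_t$. Then

$$
(S+zI)\pi_t=m-\tfrac1TF_t\big(1-R_{T,t}(f_z)\big).
$$

Multiplying by $F_t'(S+zI)^{-1}$ gives $R_{T,t}(f_z)=R_t(f_z)-\psi_t(z)(1-R_{T,t}(f_z))$. We have $\psi_t(z)<1$ because $F_tF_t'/T\prec S+zI$, and (5) follows.

*Part (ii).* Choose $\zeta>0$ such that $\lambda+\zeta>0$ on the interval, and put $y=1/(\lambda+\zeta)$. Weierstrass's theorem states that polynomials are uniformly dense in the continuous functions on a compact interval. Applied to $f/y$ as a function of $y$, it gives a sum $\sum_{k=1}^d b_ky^k$ within $\varepsilon/2$ of $f$.

As $\delta(Z)\to0$, the grid contains $d$ distinct points $\zeta_1,\dots,\zeta_d$ tending to $\zeta$. The product $\prod_{i\le k}(\lambda+\zeta_i)^{-1}$ then tends uniformly to $y^k$, and it belongs to $\mathcal F(Z)$ by partial fractions. Replacing each $y^k$ by this product proves the claim.

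*Part (iii).* Apply Lemma 2 at $a$ and at a point where $f$ is positive. Some weight is positive, so $f(a)=\sum_jp_j/a>0$. Every constrained ensemble equals $1/a$ at $a$, so $\kappa_*(f)$ is the only possible multiplier. Rescale $f$ so that $f(a)=1/a$.

Partition $[\lambda_-,\lambda_+]$ with gaps at most $\lambda_-\delta(Z)$, including $a$ among the nodes. Lemma 2 gives a function $g=\sum_jp_jr_{\theta_j}$ that agrees with $f$ at every node. Evaluating at $a$ shows that $\sum_jp_j=1$. On the interval, the denominator in (3) is at least $\lambda_-$, so

$$
|\partial_\lambda r_\theta|\le\frac1{\lambda_-^2},\qquad |\partial_\theta r_\theta|\le\frac{\lambda_+-\lambda_-}{\lambda_-^2}. \tag{9}
$$

Both $f$ and $g$ are nonincreasing. Between consecutive nodes, both therefore lie between their common endpoint values. The first bound in (9) gives $|f-g|\le\delta(Z)/\lambda_-$.

Move each $\theta_j$ to a nearest grid intensity $\theta(z_i)$. This turns $g$ into a function $\tilde f\in\mathcal F_C(Z)$, and the second bound gives $|g-\tilde f|\le\delta(Z)(\lambda_+-\lambda_-)/\lambda_-^2$. Adding the two errors proves (6).

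*Part (iv).* By partial fractions, $\mathcal F(Z)$ consists of all functions $P(\lambda)/\prod_i(\lambda+z_i)$ with $P$ a polynomial of degree less than $L$. If $L\ge|\Lambda|$, Lagrange interpolation gives such a function that agrees with any given $f$ on $\Lambda$. It has the same utility as $f$, which proves the first claim.

For the second, fix $[\lambda_-,\lambda_+]\subset(0,\infty)$ containing $\Lambda\cup\{a\}$. Let $f\in\mathcal M$ satisfy $\kappa_*(f)=1$, and take $\tilde f$ from (6). Both functions take values in $[0,1/\lambda_-]$ on the interval. For $\tilde f$ this follows from (3), and for $f$ from $\lambda_-f(\lambda_-)\le af(a)=1$, by Lemma 1.

The polynomial $\mathcal U$ has some Lipschitz constant $\Gamma_0$ in the maximum norm on the cube $[0,1/\lambda_-]^{\Lambda}$. Hence

$$
\mathcal U(f_{CUPSA})\ge\mathcal U(\tilde f)\ge\mathcal U(f)-\Gamma_0\frac{\lambda_+}{\lambda_-^2}\,\delta(Z).
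$$

Taking the supremum over $f$ proves (7). □

**Proof of Theorem 2.** Since $S\bar\pi(f_0)=m$, we have $\bar E[R_t(f_z)R_t(f_0)]=\bar E[R_t(f_z)]$ for every $z$ in the grid. Thus

$$
\bar E[R]=\Sigma_{IS}e,\qquad \rho=e'\Sigma_{IS}e,\qquad 1-\rho=\bar E[(1-R_t(f_0))^2]\ge0 .
$$

In particular, $\Delta>0$.

Put $v=DW_{UPSA}$ and $h=1+\psi'v$. The regression residual is $1-W_{UPSA}'X_t=h-v'R_t$, and its mean is $b=h-e'\Sigma_{IS}v$. The normal equations say that this residual is orthogonal to $R_t-\psi$:

$$
\Sigma_{IS}(he-v)=b\psi,\qquad\text{that is,}\qquad v=he-b\,\Sigma_{IS}^{-1}\psi .
$$

Substituting this expression into the definitions of $h$ and $b$ gives

$$
(1-\psi_1)h+qb=1,\qquad (1-\psi_1)b=(1-\rho)h .
$$

The unique solution is $h=(1-\psi_1)/\Delta$ and $b=(1-\rho)/\Delta$. Multiplying $v$ by $D^{-1}$ gives (8). The portfolio formula follows because $\bar\pi(f)$ is linear in $f$. □

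### A.1 Auxiliary Lemma

We include the textbook fact used in Lemma 2.

**Lemma 3 (Simultaneous Diagonalization)** *For positive semi-definite matrices $P_0,P_1$ of the same size, there are linearly independent vectors $u_j$ and numbers $\theta_j\in[0,1]$ such that $P_0=\sum_j(1-\theta_j)u_ju_j'$ and $P_1=\sum_j\theta_ju_ju_j'$.*

**Proof of Lemma 3.** If both matrices vanish, take empty sums. Otherwise, write $P_0+P_1=GG'$ with $G$ of full column rank. The range of $P_1$ lies in that of $G$, so $P_1=GHG'$ and $P_0=G(I-H)G'$ for a symmetric $H$. Both are positive semi-definite, so $0\preceq H\preceq I$. Write $H=O\operatorname{diag}(\theta_j)O'$ with $O$ orthogonal, and let the $u_j$ be the columns of $GO$. □
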